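# A Sharp Cotype Threshold for Self-Adaptive Bregman Subgradient Extragradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the Bregman Lipschitz-type condition in the self-adaptive inertial Bregman subgradient extragradient method can be replaced by $\nu$-Hölder continuity in norm, $0<\nu\le1$. We study the hybrid method with a computable correction of its cut, for bifunctions defined on the whole space and Bregman functions with moduli of power type. In $L_r$ with $f=\|\cdot\|^r/r$, the method solves all $\nu$-Hölder problems if and only if $2/(1+\nu)<r<2(1+\nu)$. For Lipschitz problems this means $r<4$. In a general superreflexive space the threshold is set by the martingale cotype index $p_E$. If $p_E<2(1+\nu)$, every separable feasible set admits a Bregman function for which the method solves all such problems. If $p_E>2(1+\nu)$, then for every Bregman function of power type there are a convex minimization problem on the unit ball and a Bregman relatively nonexpansive mapping for which the method, run with zero inertia, converges to a non-solution.

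*2020 Mathematics Subject Classification.* 47J25; 65K15; 46B20.

*Key words and phrases.* equilibrium problems; self-adaptive stepsizes; Bregman distances; martingale cotype.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real superreflexive Banach space $E$. The equilibrium problem for a bifunction $G$ asks for $x^*\in C$ such that
$$G(x^*,y)\ge0,\qquad\forall y\in C.$$
Its solution set is denoted by $EP(G)$. The choice $G(x,y)=\langle Ax,y-x\rangle$ gives a variational inequality. Given also $T:C\to C$ with fixed point set $F(T)$, we seek a point of $\Omega=EP(G)\cap F(T)$.

Anh [1] treated this problem in Hilbert spaces by a hybrid extragradient method. Eskandani et al. [3] passed to a Bregman distance $D_f$ under the condition
$$\Delta(x,y,z):=G(x,z)-G(x,y)-G(y,z)\le c_1D_f(y,x)+c_2D_f(z,y);\tag{1.1}$$
see also [5]. Recently, Kaewcharoen [7] combined an inertial step and a hybrid projection with the stepsize rule
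$$\lambda_{n+1}=\begin{cases}\min\Big\{\lambda_n,\ \mu\,\dfrac{D_f(y_n,k_n)+D_f(z_n,y_n)}{\Delta(k_n,y_n,z_n)}\Big\},&\text{if }\Delta(k_n,y_n,z_n)>0,\\ \lambda_n,&\text{otherwise.}\end{cases}\tag{1.2}$$
Corollary 4.2 of [7] applies this method to Lipschitz operators with a general $f$. However, a Lipschitz operator need not satisfy (1.1). This already fails for the inclusion of $L_r(0,1)$ into its dual when $r>2$ and $f=\|\cdot\|^r/r$. On the other hand, (1.2) never uses $c_1$ or $c_2$. This suggests a question.

*In which spaces does the rule (1.2) solve all Lipschitz problems, whether or not (1.1) holds?*

In Hilbert spaces, adaptive methods are known to tolerate weak continuity assumptions. Oikonomidis et al. [10] proved this for Euclidean proximal gradient methods with Hölder gradients, and Wang et al. [14] for Tseng's method with non-Lipschitz operators. In non-Euclidean geometry, Antonakopoulos et al. [2] assume a Bregman analogue of Lipschitz continuity. Stonyakin et al. [13] treat Hölder operators using a strongly convex prox-function and an accuracy parameter. Jouymandi and Moradlou [6] avoid a Lipschitz-type condition by a linesearch in 2-uniformly convex spaces. To our knowledge, no geometric threshold for (1.2) has been identified.

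We answer the question for $\nu$-Hölder problems satisfying Assumption 2.1, Bregman functions of power type, and the method of [7] with a corrected cut. Example 5.1 shows that a correction is needed.

- In $L_r$ with the standard Bregman function, the exact range is $2/(1+\nu)<r<2(1+\nu)$ (Corollary 4.1).
- If the Bregman function may be chosen freely, the threshold is martingale cotype $2(1+\nu)$ (Theorem 3.2). Below it, a suitable function exists for every separable $C$. Above it, every function of power type fails on some problem. The borderline case is left open.

In particular, no Bregman function of power type makes the method solve all Lipschitz problems in $L_5$, although the standard one does so in $L_3$.

As in [10], the convergence proof examines the iterations at which the stepsize is reduced. The proof of failure averages $f^*$ along a martingale and rests on Pisier's theory [11], which Srebro et al. [12] used to study mirror descent. The averaging detects a quantitative failure of the $\delta$-monotonicity studied by Kovalev [9].

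## 2. Preliminaries

For a differentiable convex $f:E\to\mathbb R$, put $D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$. Then
$$D_f(x,y)+D_f(y,z)-D_f(x,z)=\langle\nabla f(z)-\nabla f(y),x-y\rangle.\tag{2.1}$$

**Definition 2.1.** Let $1<s\le2\le p<\infty$. A *kernel of type $(p,s)$* is a strongly coercive, differentiable convex function $f:E\to\mathbb R$ such that, on each bounded set, there are $m,M>0$ with
$$m\|x-y\|^p\le D_f(y,x)\le M\|x-y\|^s.$$
A *kernel* is a kernel of some type.

In $L_r$, the function $\|\cdot\|^r/r$ is a kernel of type $(\max\{r,2\},\min\{r,2\})$; see [15].

We use the following standard properties of a kernel. The map $\nabla f$ is a bijection with inverse $\nabla f^*$, both maps are bounded on bounded sets, and $f^*$ is strongly coercive. Moreover $D_{f^*}(\nabla f(x),\nabla f(y))=D_f(y,x)$, and $D_f(v,\nabla f^*(\cdot))$ is convex. There is $k\ge1$ such that, on bounded sets,
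$$P=O(Q^{1/k})\quad\text{for any }P,Q\in\{\|x-y\|,\ \|\nabla f(x)-\nabla f(y)\|,\ D_f(y,x)\}.\tag{2.2}$$

The Bregman projection $w=proj^f_K(x)$ onto a nonempty closed convex set $K$ minimizes $D_f(\cdot,x)$ on $K$. It is the point of $K$ satisfying $\langle\nabla f(x)-\nabla f(w),v-w\rangle\le0$ for all $v\in K$.

**Definition 2.2.** A mapping $T:C\to C$ is *Bregman relatively nonexpansive* if $F(T)\ne\emptyset$, if $D_f(v,Tx)\le D_f(v,x)$ for $v\in F(T)$ and $x\in C$, and if $u_n\rightharpoonup u$ and $u_n-Tu_n\to0$ imply $u\in F(T)$.

**Definition 2.3.** The *martingale cotype index* $p_E$ is the infimum of all $p\ge2$ such that $E$ has an equivalent norm with modulus of convexity of power type $p$.

For $\ell_r$ and $L_r(0,1)$ we have $p_E=\max\{2,r\}$. Below, martingales live on finite probability spaces and start at $0$. Let $\Gamma_n$ be the supremum of $\|M_n\|_{L_2}$ over $E^*$-valued martingales with increments of norm at most $1$.

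**Lemma 2.1** ([11]; for (ii) see also [12]).

(i) *We have $p_E<\infty$. For each $p>p_E$, and for some $s\in(1,2]$, there are equivalent norms $|\cdot|_1,|\cdot|_2$ on $E$ and $m,M>0$ with*
$$|x+h|_1^p+|x-h|_1^p-2|x|_1^p\ge m\|h\|^p,\qquad|x+h|_2^s+|x-h|_2^s-2|x|_2^s\le M\|h\|^s.$$

(ii) *If $1<q\le2$ and $\Gamma_n=O(n^{1/q})$, then $p_E\le q/(q-1)$.*

We need martingales of every large length. They come from the usual submultiplicativity argument.

**Lemma 2.2.** *Let $2<r<p_E$ and $q=r/(r-1)$. For every sufficiently large $J$ there is an $E^*$-valued martingale with increments of norm at most $1$ such that $\mathbb P(\max_{i\le J}\|M_i\|\ge J^{1/q})\ge1/2$.*

*Proof.* Suppose this fails for $J$. Take a martingale of length $Jn$ with increments of norm at most $1$, and extend it constantly. Put $\sigma_0=0$. Let $\sigma_{j+1}\le\infty$ be the first time after $\sigma_j$ at which the distance from $M_{\sigma_j}$ is at least $J^{1/q}$. The martingale $(M_{\sigma_j})$ has increments of norm at most $2J^{1/q}$.

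Given the past, each gap $\sigma_{j+1}-\sigma_j$ exceeds $J$ with probability at least $1/2$. If $\sigma_j<\infty$, fewer than $n$ of the first $j$ gaps exceed $J$. Comparison with a binomial variable gives $\mathbb P(\sigma_j<\infty)\le2^n(3/4)^j$, and hence $\mathbb P(\sigma_{in}<\infty)\le2(3/4)^i$. Conditioning at the times $\sigma_{in}$, we obtain
$$\|M_{Jn}\|_{L_2}\le\sum_{i\ge0}\|M_{\sigma_{(i+1)n}}-M_{\sigma_{in}}\|_{L_2}\le2J^{1/q}\Gamma_n\sum_{i\ge0}\big(2(3/4)^i\big)^{1/2}.$$
Thus $\Gamma_{Jn}\le LJ^{1/q}\Gamma_n$ with an absolute constant $L$. Iteration gives $\Gamma_n=O(n^{1/q+\log L/\log J})$. If this held for arbitrarily large $J$, Lemma 2.1(ii) would give $p_E\le r$. □

The inertial point may leave $C$, so we define $G$ on $E\times E$.

**Assumption 2.1.** The mapping $T$ is Bregman relatively nonexpansive, $\Omega\ne\emptyset$, and $G:E\times E\to\mathbb R$ satisfies:

(B1) $G(x,x)=0$, $G(x,\cdot)$ is convex, and $G$ is bounded on bounded sets;

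(B2) for $x,y\in C$, $G(x,y)\ge0$ implies $G(y,x)\le0$;

(B3) if $u_n\rightharpoonup u\in C$ and $\liminf_nG(u_n,v)\ge0$ for every $v\in C$, then $u\in EP(G)$.

By (B1), the functions $G(x,\cdot)$ are Lipschitz on bounded sets, uniformly for bounded $x$. Condition (B3) follows from the weak sequential continuity used in [7]. By Minty's lemma it also holds for $G(x,y)=\langle Ax,y-x\rangle$ with $A:E\to E^*$ monotone and continuous.

For $0<\nu\le1$, a *$\nu$-Hölder problem* is a triple $(C,G,T)$ satisfying Assumption 2.1 such that, on each bounded set,
$$\Delta(x,y,z)\le L(\|x-y\|+\|y-z\|)^{1+\nu}$$
for some $L$. For an operator, $\Delta(x,y,z)=\langle Ax-Ay,z-y\rangle$, so this inequality holds when $A$ is $\nu$-Hölder on bounded sets. When $\nu=1$ we speak of a *Lipschitz problem*.

## 3. Main Result

Throughout this section $f$ is a kernel and Assumption 2.1 holds.

**Algorithm 3.1.** Choose $x_1=x_0\in C$, $\lambda_1>0$, $0<\mu<1$, a bounded sequence $\theta_n\ge0$, and $0\le\beta_n\le\beta<1$. Compute
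$$\begin{cases}k_n=x_n+\theta_n(x_n-x_{n-1}),\\ y_n=\operatorname{argmin}_{v\in C}\{\lambda_nG(k_n,v)+D_f(v,k_n)\},\\ z_n=\operatorname{argmin}_{v\in C}\{\lambda_nG(y_n,v)+D_f(v,k_n)\},\\ \Delta_n=\Delta(k_n,y_n,z_n),\quad S_n=D_f(y_n,k_n)+D_f(z_n,y_n),\\ e_n=\max\{0,\lambda_n\Delta_n-S_n\},\end{cases}\tag{3.1}$$
update $\lambda_n$ by (1.2), and set
$$\begin{cases}t_n=\nabla f^*\big(\beta_n\nabla f(k_n)+(1-\beta_n)\nabla f(Tz_n)\big),\\ C_n=\{v\in C:D_f(v,t_n)\le D_f(v,k_n)+e_n\},\\ Q_n=\{v\in C:\langle\nabla f(x_0)-\nabla f(x_n),v-x_n\rangle\le0\},\\ x_{n+1}=proj^f_{C_n\cap Q_n}(x_0).\end{cases}\tag{3.2}$$

In [7], $z_n$ is computed over $C\cap D_n$ for a half-space $D_n\supseteq C$, which gives the same point. The only change in the iteration is the term $e_n$, which vanishes if (1.1) holds and $\lambda_n\max\{c_1,c_2\}\le1$. Relaxed cuts of this kind appear in [8].

We say that step $n$ *overshoots* if $k_n\in C$, $y_n\ne k_n$ and $G(y_n,k_n)\le0$.

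**Lemma 3.1.** *For every $v\in C$,*
$$\lambda_n\big(G(k_n,v)-G(k_n,y_n)\big)\ge\langle\nabla f(k_n)-\nabla f(y_n),v-y_n\rangle,\tag{3.3}$$
$$D_f(v,z_n)\le D_f(v,k_n)+\lambda_n\Delta_n-S_n+\lambda_nG(y_n,v).\tag{3.4}$$
*If step $n$ overshoots, then $D_f(k_n,z_n)\le e_n$ and $\lambda_{n+1}\le\mu\lambda_n$.*

*Proof.* Inequality (3.3) is the optimality condition for $y_n$. Taking $v=z_n$ and using (2.1), we get
$$\lambda_n\big(G(k_n,z_n)-G(k_n,y_n)\big)\ge S_n-D_f(z_n,k_n).$$
The optimality condition for $z_n$ gives
$$\lambda_n\big(G(y_n,v)-G(y_n,z_n)\big)\ge D_f(v,z_n)+D_f(z_n,k_n)-D_f(v,k_n).$$
Their sum is (3.4). At an overshooting step, $v=k_n$ yields $0\le D_f(k_n,z_n)\le\lambda_n\Delta_n-S_n$. Since $S_n>0$, the last assertion follows from (1.2). □

**Lemma 3.2.** *Algorithm 3.1 is well defined, and $\Omega\subseteq C_n\cap Q_n$. The sequences $x_n,k_n,y_n,z_n$ are bounded, and $x_n-k_n$, $k_n-y_n$, $y_n-z_n$ and $z_n-Tz_n$ tend to $0$.*

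*Proof.* The stepsizes are positive, because $S_n=0$ implies $\Delta_n=0$. The sets $C_n,Q_n$ are closed and convex. For $x^*\in\Omega$, (B2) and (3.4) give
$$D_f(x^*,Tz_n)\le D_f(x^*,z_n)\le D_f(x^*,k_n)+\lambda_n\Delta_n-S_n.\tag{3.5}$$
By convexity, $x^*\in C_n$. Since $Q_1=C$, induction and the characterization of the projection give $x^*\in Q_n$. By (2.1),
$$D_f(v,x_n)\le D_f(v,x_0)-D_f(x_n,x_0),\qquad\forall v\in Q_n.\tag{3.6}$$
Taking $v=x^*$ and $v=x_{n+1}$ shows that $D_f(x_n,x_0)$ is bounded and nondecreasing. Hence $x_n$ is bounded, $x_{n+1}-x_n\to0$ and $k_n-x_n\to0$.

By (B1), $G(u,v)\ge-L\|v-u\|$ for all $v\in E$, with $L$ uniform for bounded $u$. Comparing $y_n$ and $z_n$ with $x_n$ in (3.1), we obtain
$$D_f(y_n,k_n)\le D_f(x_n,k_n)+\lambda_n\big(G(k_n,x_n)+L\|y_n-k_n\|\big),$$
$$D_f(z_n,k_n)\le D_f(x_n,k_n)+\lambda_n\big(G(y_n,x_n)+L\|z_n-y_n\|\big).$$
Strong coercivity shows that $y_n$, and then $z_n$, is bounded. By (3.5) and the strong coercivity of $f^*$, so are $Tz_n$ and $t_n$.

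If $\lambda_n\to0$, these estimates give $y_n-k_n\to0$, $z_n-k_n\to0$ and $e_n\to0$. Otherwise $\lambda_n/\lambda_{n+1}\to1$, and (1.2) gives $\lambda_n\Delta_n\le\frac{1+\mu}2S_n$ for large $n$. Again $e_n\to0$.

As $x_{n+1}\in C_n$, it follows that $D_f(x_{n+1},t_n)\to0$, so $t_n-k_n\to0$. The definition of $t_n$ and (2.2) then give $Tz_n-k_n\to0$. In the case $\inf\lambda_n>0$, (3.5) now yields, for large $n$,
$$\tfrac{1-\mu}2S_n\le D_f(x^*,k_n)-D_f(x^*,Tz_n)\to0.$$
All the assertions follow in both cases. □

**Theorem 3.1.** *Let $f$ be a kernel of type $(p,s)$ and let $s\le\sigma\le2$. Assume:*

(H1) *for each $v$ in a dense subset of $C$, $D_f(y+t(y-v),y)=O(t^\sigma)$ for $0\le t\le1$, uniformly for $y$ in bounded subsets of $C$;*

(H2) *$\Delta(x,y,z)\le o(d^{p/\sigma})$ as $d=\|x-y\|+\|y-z\|\to0$, uniformly on bounded sets.*

*Then $x_n$ converges strongly to the unique minimizer of $D_f(\cdot,x_0)$ on $\Omega$. Condition (H1) always holds with $\sigma=s$.*

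*Proof.* By Lemma 3.2, $S_n\to0$. We claim that
$$S_n^{1-1/\sigma}/\lambda_n\to0\quad\text{along an infinite set }I.\tag{3.7}$$
If $\inf\lambda_n>0$, take $I=\mathbb N$. Otherwise take $I=\{n:\lambda_{n+1}<\lambda_n\}$. With $d_n=\|k_n-y_n\|+\|y_n-z_n\|$, we have $d_n\to0$ and $d_n^p=O(S_n)$. For $n\in I$, (1.2) and (H2) give
$$0<\mu S_n<\lambda_n\Delta_n\le\lambda_n\,o(S_n^{1/\sigma}).$$
This proves (3.7).

Let $v$ belong to the dense set in (H1), and put $w=y_n+t(y_n-v)$ with $0<t\le1$. Identity (2.1) and $D_f(w,k_n)\ge0$ give
$$t\langle\nabla f(k_n)-\nabla f(y_n),v-y_n\rangle\ge-D_f(w,y_n)-D_f(y_n,k_n).$$
Combining this with (3.3), we get
$$G(k_n,v)\ge G(k_n,y_n)-\frac{O(t^\sigma)+S_n}{\lambda_nt}.$$
Choose $t=S_n^{1/\sigma}$, or let $t\downarrow0$ if $S_n=0$. Since $G(k_n,y_n)\to0$, (3.7) yields $\liminf_{n\in I}G(k_n,v)\ge0$. The uniform Lipschitz property extends this to all $v\in C$.

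Let $\bar x$ be a weak cluster point of $(x_n)_{n\in I}$. By Lemma 3.2, (B3) and Definition 2.2, $\bar x\in\Omega$. Weak lower semicontinuity gives $D_f(\bar x,x_0)\le\lim_nD_f(x_n,x_0)$. Now (3.6) shows that $\bar x$ minimizes $D_f(\cdot,x_0)$ on $\Omega$, and that the whole sequence converges strongly to any such minimizer. □

Condition (H1) concerns only lines through a dense set of points. We can therefore arrange $\sigma=2$ even when $E$ has no 2-smooth norm. The first step below follows the averaging idea of John and Zizler [4].

**Lemma 3.3.** *If $C$ is separable and $p>p_E$, there is a kernel of type $(p,s)$, for some $s$, satisfying (H1) with $\sigma=2$.*

*Proof.* Choose $p_1>p_E$ and $0<\epsilon<1$ with $p_1(1+\epsilon)\le p$. Take $\varphi=|\cdot|_1^{p_1}$ and $\psi=|\cdot|_2^{s_1}$ from Lemma 2.1(i), and put
$$\varphi_j(x)=\inf_u\{\varphi(u)+2^j\psi(x-u)\},\qquad f_0=\sum_{j\ge1}2^{-\epsilon j}\varphi_j.$$
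On a bounded set, the convex functions $\varphi_j$ are uniformly Lipschitz and $0\le\varphi-\varphi_j=O(2^{-j})$. Write $\delta^2g=g(x+h)+g(x-h)-2g(x)$. For bounded $x$ and $h$,
$$m\|h\|^{p_1}-L2^{-j}\le\delta^2\varphi_j\le L\min\{\|h\|,2^j\|h\|^{s_1}\}\le L2^{\epsilon j/2}\|h\|^s,$$
where $s=1+\epsilon(s_1-1)/2$. Sum the upper bounds, and use the lower bound with $2^{-j}$ comparable to a small multiple of $\|h\|^{p_1}$. This gives $m'\|h\|^p\le\delta^2f_0\le L'\|h\|^s$. Hence $f_0$ is differentiable, and
$$D_{f_0}(x+h,x)\le\delta^2f_0\le D_{f_0}(x+h,x-h).$$
As $\varphi_1$ is strongly coercive, $f_0$ is a kernel of type $(p,s)$.

Let $(v_i)_{i\ge1}$ be dense in $C$ and put $\alpha_i=2^{-i}/(1+\|v_i\|)$. Let $R_0,R_1,\dots$ be independent random variables with a common $C^\infty$ density supported in $[1,2]$. The function
$$f(x)=\mathbb E\,f_0\Big(R_0x-\sum_i\alpha_iR_iv_i\Big)$$
is again a kernel of type $(p,s)$. Replacing $x=y$ by $x=y+t(y-v_i)$ amounts to replacing $(R_0,R_i)$ by $((1+t)R_0,\ R_i+tR_0/\alpha_i)$. The density of this pair is smooth jointly in $t$ and its arguments, with support in a fixed compact set for $0\le t\le1$. Differentiating the density shows that $t\mapsto f(y+t(y-v_i))$ has a second derivative bounded uniformly for bounded $y$. This is (H1). □

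We now turn to failure. The next lemma finds, near any point and at every small stepsize, a mirror step that is almost orthogonal to the vector producing it.

**Lemma 3.4.** *Let $p_E>2(1+\nu)$ and $R>0$. There are $\kappa,\lambda_0>0$ with the following property. If $0<\lambda\le\lambda_0$ and $x\in E$, $b\in E^*$ have norm at most $R$, then there are $w\in E$ and $b'\in E^*$ such that*
$$\|w-x\|\le\lambda^\kappa,\qquad\|b'-b\|\le\lambda^\kappa,$$
*and $h=\nabla f^*(\nabla f(w)-\lambda b')-w$ satisfies*
$$h\ne0,\qquad|\langle b',h\rangle|\le\lambda^\kappa\|h\|^{1+\nu}.$$

*Proof.* Fix $2(1+\nu)<r<p_E$ and $q=r/(r-1)$. Choose $\vartheta$ and $\epsilon>0$ with
$$2-\frac1{1+\nu}<\vartheta<\frac2q,\qquad\epsilon(k+1)<2-\vartheta q,$$
where $k$ comes from (2.2). Put $\rho=\lambda^\epsilon$ and $J=\lceil(\rho/\lambda^\vartheta)^q\rceil$. Multiply the martingale of Lemma 2.2 by $\lambda^\vartheta$, and stop it when its norm first reaches $\rho$. The result $(M_i)_{i\le J}$ has increments of norm at most $\lambda^\vartheta$. It satisfies $\|M_i\|\le2\rho$ and $\mathbb P(\|M_J\|\ge\rho)\ge1/2$.

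For $0\le\tau\le\rho$, set $\xi_i=\nabla f(x)+\tau b+M_i$. The martingale property and (2.2) give
$$\sum_{i<J}\mathbb E\,D_{f^*}(\xi_{i+1},\xi_i)=\mathbb E\,D_{f^*}(\xi_J,\xi_0)\ge m\rho^k.$$
Choose $i<J$ and $\tau\in[0,\rho]$ uniformly and independently of the martingale. Write
$$\xi=\xi_i,\qquad\eta=M_{i+1}-M_i,\qquad\Phi(\zeta)=D_{f^*}(\xi+\zeta,\xi).$$
The mean of $\Phi(\eta)$ is at least $\frac m2\lambda^{\epsilon k+\vartheta q}$.

The quantity $\Phi(2\lambda b)+\Phi(-2\lambda b)$ is a second difference, with step $2\lambda$, of a convex Lipschitz function of $\tau$. Its integral over $[0,\rho]$ is $O(\lambda^2)$, so its mean is $O(\lambda^{2-\epsilon})$. For small $\lambda$, some outcome therefore satisfies
$$\Phi(\eta)\ge\Phi(2\lambda b)+\Phi(-2\lambda b)+\lambda^2.\tag{3.8}$$

Fix this outcome. Put $w=\nabla f^*(\xi)$, $b'=b-2\eta/\lambda$ and $\zeta=-\lambda b'$, so that $h=\nabla\Phi(\zeta)$. The function $\Phi$ is convex, nonnegative and zero at $0$. Since $\eta=(\zeta+\lambda b)/2$, (3.8) gives
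$$\Phi(\zeta)\ge2\Phi(\eta)-\Phi(\lambda b)\ge\Phi(\eta)\ge\Phi(-2\lambda b)+\lambda^2.$$
Hence $\langle\zeta,h\rangle\ge\Phi(\zeta)\ge\lambda^2$, and
$$0\ge\Phi(-2\lambda b)-\Phi(\zeta)\ge\langle-2\lambda b-\zeta,h\rangle=\langle\zeta-4\eta,h\rangle.$$
Thus $\lambda^2\le\langle\zeta,h\rangle\le4\lambda^\vartheta\|h\|$. It follows that $h\ne0$ and
$$\frac{|\langle b',h\rangle|}{\|h\|^{1+\nu}}\le4^{1+\nu}\lambda^{\vartheta(1+\nu)-1-2\nu}.$$
The last exponent is positive. Also $\|b'-b\|\le2\lambda^{\vartheta-1}$ and $\|w-x\|=O(\lambda^{\epsilon/k})$. Any sufficiently small $\kappa$ works. □

To make the algorithm visit these points, we use $T$. Let $C$ be bounded, let $\bar x\ne x_0$, and put
$$\phi=\nabla f(x_0)-\nabla f(\bar x),\qquad\gamma(\tau)=\nabla f^*(\nabla f(\bar x)+\tau\phi),\qquad H=\{v\in C:\langle\phi,v-\bar x\rangle\le0\}.$$
Assume that $\gamma([0,1])\subset\operatorname{int}C$. We number the iterations from a large integer $N$, so that $x_N=x_0$. For $n\ge N$ let
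$$\tau_n=\frac{\log N}{\log n},\qquad\gamma_n=\gamma(\tau_n),\qquad B_n=\{x:\|x-\gamma_n\|\le n^{-a}\}.$$
By (2.1) and (2.2),
$$\langle\phi,\gamma(\tau)-\gamma(\tau')\rangle\ge m(\tau-\tau')^k\qquad(0\le\tau'<\tau\le1).\tag{3.9}$$
For large $N$ we have $n^{-2}\le\tau_n-\tau_{n+1}\le n^{-1}$. So, with $K=2k+1$,
$$\langle\phi,\gamma_n-\gamma_{n+1}\rangle\ge n^{-K},\qquad\|\gamma_n-\gamma_{n+1}\|=O(n^{-1/k}).\tag{3.10}$$
We choose first $a>K$ large, and then $N$ large. The balls $B_n$ are then pairwise disjoint, lie in $C\setminus H$, and converge to $\bar x$.

**Lemma 3.5.** *For sufficiently large $a$, and then sufficiently large $N$, the following holds. Given $x_n,z_n\in B_n$ and $0\le e_n\le n^{-a}$ for $n\ge N$, with $x_N=x_0$, there is a Bregman relatively nonexpansive $T:C\to C$ with $F(T)=H$ such that (3.2), with $k_n=x_n$, produces $x_{n+1}$ for every $n\ge N$.*

*Proof.* Call a quantity *negligible* if it is $O(n^{-a'})$, uniformly in $N$, where $a'\to\infty$ as $a\to\infty$. By (2.2), $\nabla f$ and $\nabla f^*$ preserve negligible differences.

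Fix $n$ and put
$$\psi=\frac{\nabla f(x_0)-\nabla f(x_{n+1})}{1-\tau_{n+1}}.$$
Since $1-\tau_{n+1}\ge n^{-2}$, the difference $\psi-\phi$ is negligible. By (3.10),
$$\langle\psi,x_n-x_{n+1}\rangle\ge\tfrac12n^{-K}.\tag{3.11}$$
For $n>N$, the same argument applied to $(\nabla f(x_0)-\nabla f(x_n))/(1-\tau_n)$ shows that $x_{n+1}\in Q_n$. For $n=N$ we have $Q_n=C$.

For $0\le\rho\le\tau_n/2$, let $u(\rho)=\nabla f^*(\nabla f(x_n)-\rho\psi)$. This point differs negligibly from $\gamma(\tau_n-\rho)$, so it lies in $C$. Define $h_v(\rho)=D_f(v,u(\rho))-D_f(v,x_n)$. Then
$$h_v(\rho)=\int_0^\rho\langle\psi,v-u(t)\rangle\,dt=D_f(x_n,u(\rho))+\rho\langle\psi,v-x_n\rangle.\tag{3.12}$$

Put $\rho_-=n^{-k(K+1)}$ and $\rho_+=(1-\beta)\tau_n/2$. For $t\le\rho_-$ we have $\|u(t)-x_n\|=O(n^{-K-1})$. The integral formula and (3.11) therefore give $h_{x_{n+1}}(\rho_-)<0$.

At $\rho_+$, the term $D_f(x_n,u(\rho_+))$ is at least a constant times $(\log n)^{-k}$, whereas $\|x_{n+1}-x_n\|=O(n^{-1/k})$. Hence $h_{x_{n+1}}(\rho_+)>e_n$. Choose $\rho\in[\rho_-,\rho_+]$ with $h_{x_{n+1}}(\rho)=e_n$, and define
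$$Tz_n=u\big(\rho/(1-\beta_n)\big).$$
Then $t_n=u(\rho)$, and (3.12) gives $C_n=\{v\in C:\langle\psi,v-x_{n+1}\rangle\le0\}$. The definition of $\psi$ shows that $x_{n+1}=proj^f_{C_n}(x_0)$. Since $x_{n+1}\in Q_n$, it is also the projection onto $C_n\cap Q_n$.

For $v\in H$ and $t\le\tau_n/2$, the integrand in (3.12) is at most $\langle\phi,\gamma(0)-\gamma(\tau_n/2)\rangle$ plus a negligible term. By (3.9),
$$D_f(v,Tz_n)\le D_f(v,x_n)-m'\rho_-(\log n)^{-k}.$$
The difference $D_f(v,x_n)-D_f(v,z_n)$ is negligible, uniformly in $v\in C$. Thus $D_f(v,Tz_n)<D_f(v,z_n)$.

At all other points of $C$, put $T=proj^f_H$. Then $F(T)=H$, and the inequality in Definition 2.2 holds. Finally, let $w_i\rightharpoonup w$ and $w_i-Tw_i\to0$. If infinitely many $w_i$ lie outside $\{z_n\}$, their distance from $H$ tends to $0$, so $w\in H$. Otherwise no $z_n$ occurs infinitely often, because $Tz_n\ne z_n$. In that case $w=\bar x\in H$. □

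We apply this lemma with $G(x,y)=\langle Ax,y-x\rangle$, $\theta_n=0$ and $\lambda_N=\mu^N$. Suppose $\|A\|\le L$ on $C$, and take $N$ large in terms of $L$. Then
$$\lambda_n\le\mu^{n-1},\quad\|x_n-\gamma_n\|\le\tfrac12n^{-a}\quad\Longrightarrow\quad y_n,z_n\in B_n,\quad e_n\le n^{-a}.\tag{3.13}$$
Indeed, the unconstrained minimizers
$$\nabla f^*(\nabla f(x_n)-\lambda_nAx_n),\qquad\nabla f^*(\nabla f(x_n)-\lambda_nAy_n)$$
are exponentially close to $x_n$. They therefore lie in $B_n\subset C$ and equal $y_n,z_n$. Also $e_n\le2L\lambda_n\operatorname{diam}C$.

If every step $n>N$ overshoots, Lemma 3.1 propagates the bound $\lambda_n\le\mu^{n-1}$. Multiplying $G$ by a positive constant and dividing the stepsizes by it leaves the iterates unchanged. Hence the choice $\lambda_N=\mu^N$ places no restriction on the prescribed initial stepsize.

**Theorem 3.2.** *Let $0<\nu\le1$.*

(i) *If $p_E<2(1+\nu)$ and $C$ is separable, there is a kernel for which Algorithm 3.1 converges strongly to the minimizer of $D_f(\cdot,x_0)$ on $\Omega$, for every $\nu$-Hölder problem on $C$ and every choice of parameters.*

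(ii) *Let $p_E>2(1+\nu)$. Fix any kernel, any bounded $C$, any $x_0\in\operatorname{int}C$, and any admissible $\lambda_1,\mu,(\beta_n)$. There is a $\nu$-Hölder problem on $C$ for which Algorithm 3.1 with $\theta_n=0$ converges strongly to a point outside $EP(G)$. Here $G(x,y)=\langle\nabla g(x),y-x\rangle$ is weakly sequentially continuous, $g$ is convex, and $\nabla g$ is $\nu$-Hölder on bounded sets. The same conclusion holds if $e_n$ is replaced by $0$.*

*Proof.* (i) Choose $p_E<p<2(1+\nu)$ and apply Lemma 3.3. Since $1+\nu>p/2$, Theorem 3.1 applies with $\sigma=2$.

(ii) Choose $\phi\ne0$ so small that, with $\bar x=\nabla f^*(\nabla f(x_0)-\phi)$, the curve $\gamma$ lies in $\operatorname{int}C$. Fix a smooth convex $\chi$ with $\chi=0$ on $(-\infty,-2]$ and $\chi'=1$ on $[-1,\infty)$. Put $\delta_n=n^{-K}/4$ and $\epsilon_n=\delta_n/n^2$. We shall take $g=\langle\phi,\cdot\rangle+\sum_{n>N}g_n$, where
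$$g_n=\epsilon_n\delta_n\,\chi(\ell_n/\delta_n),\qquad\ell_n(w)=\langle\zeta_n-\phi,w-x_n\rangle+\epsilon_n|\langle\omega_n,w-x_n\rangle|^{1+\nu}.$$
The data $x_n\in B_n$, $\|\zeta_n\|\le\epsilon_n$ and $\|\omega_n\|=1$ are still to be chosen.

Each $g_n$ is convex. On a bounded set, $g_n$ and $\nabla g_n$ are $O(\epsilon_n)$, and the $\nu$-Hölder constant of $\nabla g_n$ is $O(n^{-2})$. Consequently
$$A_n=\phi+\sum_{N<i\le n}\nabla g_i$$
is monotone and converges uniformly on bounded sets to $A=\nabla g$. The Hölder constants of these operators on $C$ are uniformly bounded. By increasing $N$, we can make $\sup_n\sup_C\|A_n-\phi\|$ as small as we wish.

Each $A_n$ depends continuously on finitely many linear functionals. Thus $A$ is sequentially weak-to-norm continuous, and $G$ is weakly sequentially continuous.

If $w\in B_i$ and $i<n$, then (3.10) gives $\langle\phi,w-x_n\rangle\ge3\delta_n$, and hence $\ell_n(w)\le-2\delta_n$. On $B_n$ we have $|\ell_n|\le\delta_n$. Therefore
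$$A=A_n=A_{n-1}+\epsilon_n\nabla\ell_n\quad\text{on }B_n\quad(n>N),\tag{3.14}$$
and $A=A_N=\phi$ on $B_N$. By (3.13), later choices do not alter an earlier evaluation of (3.1) or (1.2).

Start with $x_N=x_0$. Then $\lambda_{N+1}\le\mu^N$. Suppose that $n>N$, that $A_{n-1}$ has been chosen, and that $\lambda_n\le\mu^{n-1}$. Apply Lemma 3.4 with
$$\lambda=\lambda_n,\qquad x=\gamma_n,\qquad b=A_{n-1}\gamma_n-\epsilon_n\phi.$$
Let $x_n=w$, choose $\omega_n$ with $\langle\omega_n,h\rangle=\|h\|$, and put
$$\zeta_n=\epsilon_n^{-1}\big(b'-b+A_{n-1}\gamma_n-A_{n-1}x_n\big).$$
Both $x_n-\gamma_n$ and $\zeta_n$ are exponentially small in $n$. For large $N$ they satisfy the required bounds. By (3.14), $Ax_n=b'$, so $y_n=x_n+h$. Monotonicity of $A_{n-1}$ gives
$$\langle Ay_n,h\rangle\ge\langle b',h\rangle+\epsilon_n^2\|h\|^{1+\nu}\ge(\epsilon_n^2-\lambda_n^\kappa)\|h\|^{1+\nu}\ge0.$$
Thus step $n$ overshoots, $\lambda_{n+1}\le\mu^n$, and the induction continues.

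Lemma 3.5 now provides $T$, with $F(T)=H$, for which this sequence is generated by Algorithm 3.1. The lemma also applies with $e_n=0$. We have $x_n\to\bar x$.

It remains to locate the solutions. Since $\bar x\in\operatorname{int}C$, there is $w\in C$ with $\langle\phi,w-\bar x\rangle<0$. For large $N$, the smallness of $A-\phi$ gives $g(v)>g(w)$ whenever $v\in C$ and $\langle\phi,v-\bar x\rangle\ge0$. Hence the nonempty set $EP(G)=\operatorname{argmin}_Cg$ lies in $H$ and does not contain $\bar x$. □

## 4. Consequences

For the standard kernel on $L_r$ we can also decide the endpoints.

**Corollary 4.1.** *Let $E=\ell_r$ or $L_r(0,1)$, where $1<r<\infty$, and let $f=\|\cdot\|^r/r$. Algorithm 3.1 converges strongly to a point of $\Omega$ for every $\nu$-Hölder problem and every choice of parameters if and only if*
$$\frac2{1+\nu}<r<2(1+\nu).$$
*In particular, it does so for all Lipschitz problems if and only if $r<4$.*

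*Proof.* Put $\alpha=\max\{r/2,2/r\}$. The kernel has type $(p,s)$ with $p/s=\alpha$. If $\alpha<1+\nu$, apply Theorem 3.1 with $\sigma=s$.

Suppose $\alpha\ge1+\nu$. Take disjointly supported unit vectors $v_1,v_2,v_3$ and put $v_i^*=\nabla f(v_i)$. On their span, $\nabla f$ acts coordinatewise by $j(t)=|t|^{r-1}\operatorname{sgn}t$. Let $C$ be the closed ball of radius $2$ about $0$. Set $\bar x=v_2$ if $r>2$ and $\bar x=v_3$ if $r<2$. Let $x_0=\bar x+v_1$, so that $\phi=v_1^*$ and $\gamma(\tau)=\bar x+\tau^{1/(r-1)}v_1$. Define
$$g(x)=\langle v_2^*,x\rangle+\frac2\alpha|\langle v_3^*,x-\bar x\rangle|^\alpha,\qquad A=\nabla g.$$
The operator $A$ is monotone and $\nu$-Hölder on bounded sets. The contractive projection $x\mapsto\langle v_2^*,x\rangle v_2+\langle v_3^*,x\rangle v_3$ preserves $g$ and maps $C$ into $H$. Hence $H$ contains a solution. The interior point $\bar x$ is not a solution, because $A\bar x=v_2^*\ne0$.

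For $n>N$, take $x_n=\gamma_n+\delta v_3$. Here, with $\bar x_3=\langle v_3^*,\bar x\rangle$, the number $\delta>0$ solves
$$j(\bar x_3+\delta)-j(\bar x_3-\delta)=2\lambda_n\delta^{\alpha-1}.$$
Then $y_n-x_n=-\eta v_2-2\delta v_3$ for some $\eta>0$.

If $r>2$, then $\delta^\alpha=\lambda_n$ and $\eta=1-(1-\lambda_n)^{1/(r-1)}\le\delta^\alpha$.

If $r<2$, then for small $\lambda_n$ there is a solution with $\delta^{2-\alpha}=(1+o(1))\lambda_n/(r-1)\ge\lambda_n$. Since $\alpha/(2-\alpha)=1/(r-1)$, we get $\eta=\lambda_n^{1/(r-1)}\le\delta^\alpha$.

In both cases $\delta$ is exponentially small in $n$ when $\lambda_n\le\mu^{n-1}$, and
$$\langle Ay_n,y_n-x_n\rangle=4\delta^\alpha-\eta>0.$$
So every step $n>N$ overshoots. By (3.13) and Lemma 3.5, there is $T$ with $F(T)=H$ for which $x_n\to\bar x\notin EP(G)$. □

For $r=4$, the operator in this proof is affine and its linear part has rank one.

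**Corollary 4.2.** *Let $E$ be separable and superreflexive, and let $C$ be its closed unit ball. If $p_E<4$, some kernel makes Algorithm 3.1 solve every Lipschitz problem on $C$. Conversely, if such a kernel exists, then $p_E\le4$. In particular, none exists on $\ell_r$ or $L_r(0,1)$ when $r>4$.*

*Proof.* Take $\nu=1$ in Theorem 3.2. □

We do not know whether a nonstandard kernel can succeed when $p_E=2(1+\nu)$. Our results also do not cover Bregman functions whose moduli are not of power type.

## 5. Examples

Both examples are computed exactly. The first explains the term $e_n$.

**Example 5.1.** Let $E=C=\mathbb R$, $f(x)=x^2/2$, $G(x,y)=x(y-x)$ and $T=I$. Then $\Omega=\{0\}$, and (1.1) holds with $c_1=c_2=1$. Take $x_0=1$, $\lambda_1=2$ and $\beta_n=1/2$. We obtain $y_1=-1$, $z_1=3$ and $t_1=2$.

Without $e_1$, the first cut is $[3/2,\infty)$. The sets $Q_n$ then force $x_n\ge3/2$ for all $n\ge2$, as long as the iteration is defined. Thus the uncorrected convergence statement in [7, Theorem 3.1] needs a restriction on $\lambda_1$.

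The mapping $T$ constructed in Lemma 3.5 is discontinuous, and the counterexamples above use zero inertia. For the standard kernel with $r>4$, neither feature is needed.

**Example 5.2.** Let $E=C=L_r(0,1)$ with $r>2$, let $f=\|\cdot\|^r/r$ and $T=I$. For $x^*\in E$, consider
$$G(x,y)=\int_0^1(x-x^*)(y-x)\,dt.$$
This is the minimization of $\frac12\|x-x^*\|_{L_2}^2$. It is a Lipschitz problem with $\Omega=\{x^*\}$. Condition (1.1) fails: at $y=0$ and $x=z=\epsilon u$ with $u\ne0$, its two sides have orders $\epsilon^2$ and $\epsilon^r$. Nevertheless, for $r<4$, Corollary 4.1 gives $x_n\to x^*$ from every starting point.

Now let $r>4$ and put
$$\alpha=\frac2{r-4},\qquad\epsilon=\frac1{6\alpha+3},\qquad x_0(t)=t^\alpha,\qquad x^*=(1-\epsilon)x_0.$$
We show that the step from $x_0$ overshoots for every $\lambda>0$. Write $\delta^{r-2}=\epsilon\lambda$. The step gives $y$ with $|y|^{r-1}\operatorname{sgn}y=x_0^{r-1}-\delta^{r-2}x_0$. The function $h=y-x_0$ is nonpositive and satisfies
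$$x_0\le|h|\le2\delta\ \text{ on }\{x_0\le\delta\},\qquad|h|\le\delta^{r-2}x_0^{3-r}\ \text{ on }\{x_0>\delta\}.$$
For $\delta\le1$, integration gives
$$\int_0^1h^2\ge\frac{\delta^{2+1/\alpha}}{2\alpha+1},\qquad\int_0^1x_0|h|\le3\delta^{2+1/\alpha}.$$
For $\delta>1$ we have $|h|\ge x_0$ everywhere. In either case,
$$G(y,x_0)=\epsilon\int_0^1x_0|h|-\int_0^1h^2\le0.$$

Suppose $k_n=x_n=x_0$. By Lemma 3.1, $D_f(x_0,t_n)\le D_f(x_0,z_n)\le e_n$, so $x_0\in C_n\cap Q_n$ and $x_{n+1}=x_0$. Hence, for every choice of parameters, including inertia,
$$x_n=x_0\ne x^*\quad\text{and}\quad\lambda_n\le\mu^{n-1}\lambda_1\qquad\text{for all }n.$$
The same computation shows that backtracking on the test $\lambda_n\Delta_n\le\mu S_n$ never terminates at $x_0$. In $L_6$, the data are simply $x_0(t)=t$ and $x^*(t)=8t/9$.
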